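\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\bk}{\bm{k}}
\newcommand{\ov}{\overline}
\allowdisplaybreaks

\title{Sequential Symmetric PIR on Graph-Based Replicated Systems: The Limits of Randomness Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far repeated use improves symmetric private information retrieval (SPIR) on a connected simple graph with $N$ servers and $K$ messages, in the message-specific randomness model of Meel and Ulukus. There, one retrieval needs a key as long as a message on every edge, and the rate $\frac1N$ is optimal on paths and regular graphs. We let one honest user, who remembers past answers, request $m<K$ distinct messages one after another, under the same perfect privacy constraints. We prove that, on every such graph, the minimum key size per edge is exactly $\frac{m+1}{2}$ message lengths. For maximum degree $\Delta$, we determine the trade-off between key size and download within a factor $1+\Delta^2/m$ in each. In particular, as $m/\Delta^2\to\infty$, the capacity is asymptotic to the reciprocal of the fractional vertex cover number, and this reciprocal is at least $\frac2N$. Finally, we show that the gain in rate needs many rounds. The capacity stays at $\frac1N$ while $m$ is at most the minimum degree, and on some trees the limit is not approached until $m$ has order $\Delta^2$.
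\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user read one message from a set of servers while hiding its index from each of them. Symmetric PIR (SPIR) \cite{gertner} also hides the other messages from the user, which requires the servers to share secret randomness, or keys. Sun and Jafar \cite{sunjafar} found the optimal download and key size under full replication. When each message has only two copies, the storage is described by a graph, and PIR in this setting was studied in \cite{raviv,sadeh,kong}.

Meel and Ulukus \cite{source} introduced SPIR on graphs, with one key per message, held only by the two servers that store the message. They achieved the rate $\frac1N$ on $N$ servers, proved it optimal for paths and regular graphs, and showed that each key must be at least as long as a message. Their later works \cite{full,role} treat fully replicated keys and multigraphs. All of these results concern one retrieval, for which the keys together are already as large as the database. It is therefore important to know how much of this cost must be paid again for the next retrieval. Related questions have been studied in other models, including oblivious transfer with adaptive queries \cite{naor}, repeated private computation of XOR \cite{kor}, and SPIR in which the user is given part of the key \cite{userside}. For single-server SPIR with preprocessing, Hoover, Persiano and Yeo \cite{hoover} show that perfect privacy needs at least one bit of server randomness per query.

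In this work, we keep the storage, the keys and the privacy constraints of \cite{source}, and let the user make $m$ requests in sequence. The user starts with no side information, and all downloads are counted. We show that both single-retrieval bounds can be beaten, and we bound by how much. The minimum key size per retrieval falls from $1$ to exactly $\frac12+\frac1{2m}$ on every connected graph. When $m$ is large compared with the square of the maximum degree, the download per retrieval falls from $N$ to asymptotically the fractional vertex cover number, and the trade-off between the two resources approaches a line segment. For paths and regular graphs in this regime, both costs are asymptotically halved, and neither can be reduced further. We also prove lower bounds on the number of rounds needed before the download improves.

\section{System Model}
Let $G=([N],E)$ be a connected simple graph with $N\geq3$ vertices and $K$ edges. The vertices are non-colluding servers. We write $E_n$ for the set of edges at $n$, $d_n=|E_n|$ for its degree, and $\delta$ and $\Delta$ for the minimum and maximum degrees. Edge $e$ carries a message $W_e$, uniform on $\mathbb{F}_q^L$, and a key $R_e$. All messages and keys are independent, and the keys are identically distributed. The pair $X_e=(W_e,R_e)$ is stored at the two endpoints of $e$ and does not change. For $F\subseteq E$, let $X_F=(X_e)_{e\in F}$ and $\ov F=E\setminus F$. We abbreviate $\{e\}$ to $e$. Entropies are in $q$-ary units.

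Fix $1\leq m\leq K-1$. The user follows the protocol and requests distinct edges $\bk=(k_1,\ldots,k_m)$, one per round. Its private randomness $\cq$ is independent of $X_E$. In round $t$, it sends server $n$ a query $Q_{n,t}$, which is a function of $\cq$ and $k_1,\ldots,k_t$ only. The answer $A_{n,t}$ is a fixed function of $X_{E_n}$ and $Q_n^t=(Q_{n,1},\ldots,Q_{n,t})$. We define $A_n^t$ in the same way as $Q_n^t$, and put $A^t=(A_1^t,\ldots,A_N^t)$. The dependence on $\bk$ is left implicit. Any setup phase is counted as part of round $1$.

A scheme must meet three requirements. User privacy asks that, for every server $n$,
\begin{align}
\text{the law of }(Q_n^m,A_n^m,X_{E_n})\text{ is the same for all }\bk. \label{eq:up}
\end{align}
Reliability asks that each message be decoded in its own round, i.e., for all $\bk$ and $t$,
\begin{align}
H(W_{k_t}|A^t,\cq)=0. \label{eq:rel}
\end{align}
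Database privacy asks that unrequested messages stay hidden even if all data on the other edges is revealed. That is, for all $\bk$ and all $J\subseteq E\setminus\{k_1,\ldots,k_m\}$,
\begin{align}
I(W_J;A^m,X_{\ov J},\cq)=0. \label{eq:dp}
\end{align}

\begin{remark}
For $m=1$, this is the model of \cite{source}. The desired message is left out of the side information there, which makes no difference because of \eqref{eq:rel}. We exclude $m=K$, for which \eqref{eq:dp} is vacuous.
\end{remark}

\paragraph*{Capacity $\mathscr{C}_m(G)$}
The normalized download from server $n$ is $D_n=\frac1L\sum_{t=1}^mH(A_{n,t})$, and the total is $D=\sum_nD_n$. By \eqref{eq:up}, no term depends on $\bk$. The rate is $m/D$, and $\mathscr{C}_m(G)$ is its supremum over all schemes.

\paragraph*{Randomness ratio $\rho$}
We put $\rho=H(R_e)/L$. This one key must last for all $m$ rounds.

\section{Main Results}
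Running the scheme of \cite{source} $m$ times with independent keys gives $\rho=m$ and $D=mN$. The results below hold over every finite field, for $G$ and $m$ as in the system model.

\begin{theorem}\label{thm:key}
The minimum randomness ratio is
\begin{align}
\rho=\frac{m+1}{2}.
\end{align}
It is attained with $L=2$ and $D\leq mN+K$. If $G$ is a tree, it is attained with $L=2$ and $D\leq \frac{mN}{2}+K$.
\end{theorem}

\begin{remark}
The growth in $m$ is the price of not knowing future requests. If the user knows all $m$ requests at the start, then $\rho=1$ and $D\leq2K$ suffice (Example~\ref{ex:basic}).
\end{remark}

A fractional vertex cover is a vector $x\in\mathbb{R}_{\geq0}^N$ with $x_u+x_v\geq1$ for every edge $\{u,v\}$. Let $\tau$ be the minimum of $\sum_nx_n$ over such vectors. Then $\tau\leq\frac N2$, with equality for regular graphs. For $\frac12\leq r\leq1$, define
\begin{align}
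\tau_r=(1-r)N+(2r-1)\tau,
\end{align}
which runs linearly from $\frac N2$ to $\tau$.

\begin{theorem}\label{thm:tradeoff}
Every scheme satisfies
\begin{align}
D\geq(m+1)\tau_r,\quad\text{where } r=\min\Big\{1,\frac{\rho}{m+1}\Big\}. \label{eq:lower}
\end{align}
For every rational $r\in[\frac12,1]$, there is a scheme with
\begin{align}
\rho=r(m+\Delta),\qquad D\leq(m+\Delta^2)\tau_r. \label{eq:upper}
\end{align}
\end{theorem}

\begin{remark}
For each $r$, the two bounds agree within a factor $1+\Delta^2/m$ in both $\rho$ and $D$. Since $\tau_r\geq\tau_1=\tau$, they give
\begin{align}
\frac{m}{m+\Delta^2}\cdot\frac1\tau\leq\mathscr{C}_m(G)\leq\frac{m}{m+1}\cdot\frac1\tau.
\end{align}
Thus, $\tau\mathscr{C}_m(G)\to1$ along any sequence of graphs and values of $m<K$ with $m/\Delta^2\to\infty$.
\end{remark}

The extra download $K$ in Theorem~\ref{thm:key} is large on dense graphs. The next result shows that the key can be asymptotically halved at a rate close to $\frac1N$, whatever the degrees are.

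\begin{theorem}\label{thm:dense}
Let $m\geq3$ and $g=\lceil\sqrt{2m\ln m}\,\rceil$. There is a scheme with $L\leq2^K$ and
\begin{align}
\rho\leq\frac{m}{m-2}\Big(\frac m2+g+2\Big),\quad D\leq\frac{m(m+g)}{m-2}N.
\end{align}
\end{theorem}

In contrast, large degrees do delay the gain in rate.

\begin{theorem}\label{thm:short}
(i) For every integer $1\leq j\leq m$, every scheme satisfies
\begin{align}
D\geq\sum_{n=1}^N\min\{d_n,j\}+(m-j)\tau.
\end{align}
In particular, $\mathscr{C}_m(G)=\frac1N$ whenever $m\leq\delta$.

(ii) For all integers $s\geq2$ and $s\leq m\leq s^2$, there is a tree with $\Delta=2s+2$ and $K>m$ on which every scheme satisfies $D\geq s\sqrt m\,\tau$.
\end{theorem}

\begin{remark}
Take $s\geq4$ even and $m=s^2/4$ in (ii). Then $D\geq\big(m+(\Delta-2)^2/16\big)\tau$. Hence, at $r=1$, the term $\Delta^2$ in \eqref{eq:upper} cannot be replaced by $o(\Delta^2)$, even with unlimited keys.
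\end{remark}

\begin{remark}
The path $\mathbb{P}_N$ has $\tau=\lfloor N/2\rfloor$. For even $N$ and $2\leq m\leq N-2$, Theorems~\ref{thm:key} and \ref{thm:short}(i) give
\begin{align}
\frac{(m+2)N}{2}-2\leq\frac{m}{\mathscr{C}_m(\mathbb{P}_N)}\leq\frac{(m+2)N}{2}-1.
\end{align}
For one retrieval on a path, database privacy doubles the download \cite{source,kong}. For $m$ retrievals, it multiplies the download by at least $\frac{m+1}2$. Indeed, \eqref{eq:lower} gives $D\geq\frac{m+1}{2}K$, whereas a PIR user can download the $K$ messages once.
\end{remark}

\begin{remark}
On $d$-regular graphs, the capacity is $\frac1N$ for $m\leq d$. In this range, Theorem~\ref{thm:dense} is asymptotically optimal in both $\rho$ and $D$ as $m\to\infty$. For $m\geq d$,
\begin{align}
\frac{(m+d)N}{2}\leq\frac{m}{\mathscr{C}_m(G)}\leq N\min\Big\{m,\frac{m+d^2}{2}\Big\}.
\end{align}
These bounds meet asymptotically as $m/d^2\to\infty$. For $m$ between $d$ and order $d^2$, they determine the capacity only within a factor of $2$.
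\end{remark}

\section{Achievability Proofs of Theorems \ref{thm:key}, \ref{thm:tradeoff} and \ref{thm:dense}}
Our schemes use two known tools. One is the cancellation of signed sums along edges \cite{raviv,source}. The other is to download privately permuted key symbols from one server and use them at another \cite{psi,full}. Our task is to schedule these symbols so that any message can be delivered in any round. We first settle privacy for all the schemes at once.

Let $R_e$ be uniform on $\mathbb{F}_q^M$, so that $\rho=M/L$. For each edge, the user picks a uniform permutation $\pi_e$ of $[M]$ and uniform vectors $\bm h_{e,1},\ldots,\bm h_{e,M}\in\mathbb{F}_q^L$, all independently. The \emph{entries} of $e$ are
\begin{align}
Z_e(j)=\bm h_{e,j}^\top W_e+R_e(\pi_e(j)),\qquad j\in[M].
\end{align}
An endpoint \emph{draws} entry $j$ when the user sends it $(\pi_e(j),\bm h_{e,j})$ and it evaluates $Z_e(j)$. The user may instead add the $i$-th unit vector to the vector that it sends, and the server then obtains $Z_e(j)+W_e(i)$. We say that such a draw \emph{carries} $W_e(i)$. All draws are plain, i.e., carry nothing, unless stated otherwise.

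\begin{lemma}\label{lem:privacy}
Suppose that the choice of entries and carried symbols is a function of $\bk$, and that:
\begin{enumerate}
\item the number of draws by each server on each edge in each round does not depend on $\bk$, and each answer is a fixed function of the server's drawn values;
\item no server draws the same entry twice;
\item all draws on unrequested edges are plain.
\end{enumerate}
Then \eqref{eq:up} and \eqref{eq:dp} hold. This remains true if the answers also depend on labels sent by the user, provided that the labels are independent of all $\pi_e$ and $\bm h_{e,j}$, and their joint law at each server does not depend on $\bk$.
\end{lemma}
\begin{Proof}
For every $\bk$, a server receives on each of its edges a uniformly random list of distinct indices, of fixed length, together with independent uniform vectors. Different edges and the labels are independent. Thus, the law of $Q_n^m$ does not depend on $\bk$. Since $Q_n^m$ is independent of $X_{E_n}$, \eqref{eq:up} follows. Next, let $J$ consist of unrequested edges. Given $(X_{\ov J},\cq)$, the answers are functions of the entries of the edges in $J$. These entries are jointly uniform for every value of $W_J$, because each has its own key symbol. This gives \eqref{eq:dp}.
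\end{Proof}

For each edge, give one endpoint the sign $+1$ and the other $-1$. A \emph{signed sum} is a sum of one server's draws, each multiplied by that server's sign on the edge. Thus, plain draws of one entry by both endpoints cancel when signed sums are added.

\begin{example}\label{ex:basic}
Let $L=1$ and $M=m$. In round $t$, both endpoints of each edge draw entry $t$, and one of the two draws on $k_t$ carries $W_{k_t}$. Every server returns its signed sum, and these add to $\pm W_{k_t}$. This amounts to $m$ runs of \cite{source}, with $D=mN$. If all requests are known at the start, take $L=M=1$ instead. Both endpoints of each edge draw and return its only entry, and one draw on each requested edge carries the message. This gives $\rho=1$ and $D\leq2K$.
\end{example}

In the three schemes below, the choices in round $t$ depend only on $k_1,\ldots,k_t$, and conditions 1) and 3) hold by construction. We check condition 2), reliability and the costs.

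\subsection{Scheme for Theorem \ref{thm:key}}
Let $L=2$ and $M=m+1$. Fix an edge $e=\{u,v\}$ with $u<v$. In the setup, $u$ draws and returns entry $1$, and $v$ draws and returns entry $2$. Over all edges, this costs $2K$ symbols.

Each endpoint then makes one draw on $e$ in each of the $m$ rounds. The \emph{exchange round} of $e$ is the round in which $e$ is requested, or round $m$ if it is never requested. In this round, $u$ draws entry $2$ and $v$ draws entry $1$. If $e$ is requested, these draws carry $W_e(1)$ and $W_e(2)$, respectively. In each of the other $m-1$ rounds, both endpoints draw the next of the entries $3,\ldots,m+1$. Each endpoint therefore draws every entry exactly once.

In round $t$, the user gives every edge a fresh uniform label in $\{0,1\}$ and sends it to both endpoints, except that the label of $k_t$ is flipped at one endpoint. Each server sees independent uniform bits. It returns two symbols, namely the signed sums of its current draws with label $0$ and with label $1$.

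Fix a label, and add the corresponding symbols of all servers. Edges that are not in their exchange round cancel. All other draws use entries $1$ or $2$, whose values the user knows from the setup and subtracts. Exactly one of the two draws on $k_t$ has the chosen label, so the symbol it carries remains, up to sign. The two labels yield all of $W_{k_t}$. The download is $D\leq(2K+2mN)/2=K+mN$.

On a tree, we omit the labels, and each server returns one signed sum per round. Deleting $k_t$ splits the tree into two components. Adding the answers within each component and subtracting the known entries yields one symbol of $W_{k_t}$ per component. Hence, $D\leq K+mN/2$.

\begin{example}
Consider $\mathbb{P}_4$ with $m=2$ and $q=2$. Let $a_j,b_j,c_j$ be the entries of edges $1,2,3$. For $\bk=(2,1)$, the answers are:
\begin{center}\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|c|c|c}
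server & setup & round 1 & round 2\\ \hline
1 & $a_1$ & $a_3$ & $a_2+W_1(1)$\\
2 & $a_2,b_1$ & $a_3+b_2+W_2(1)$ & $a_1+W_1(2)+b_3$\\
3 & $b_2,c_1$ & $b_1+W_2(2)+c_3$ & $b_3+c_2$\\
4 & $c_2$ & $c_3$ & $c_1$
\end{tabular}
\end{center}
The user decodes $4$ symbols from $14$. The rate is $\frac27$ with $\rho=\frac32$, whereas two independent runs give $\frac14$ with $\rho=2$.
\end{example}

\subsection{Scheme for Theorem \ref{thm:tradeoff}}
We first show that
\begin{align}
\tau_r=\min\Big\{\sum_nx_n:\ x\in[0,r]^N\text{ is a fractional cover}\Big\}. \label{eq:lp}
\end{align}
Every vertex has a neighbor, so a feasible $x$ lies in $[1-r,r]^N$. This settles $r=\frac12$. For $r>\frac12$, write $x_n=1-r+(2r-1)z_n$ with $z_n\in[0,1]$. Then $x_u+x_v\geq1$ if and only if $z_u+z_v\geq1$, which proves \eqref{eq:lp}.

For rational $r$, take a rational minimizer $x$. Choose $L$ so that $rL$ and all $\ell_n=x_nL$ are integers. Put $\kappa_n=\min\{d_n,m\}$ and $M=r(m+\Delta)L$. For $e=\{u,v\}$, we have $m\ell_u+\kappa_v\ell_v\leq M$, and likewise with $u$ and $v$ interchanged. We can therefore choose disjoint sets $U_{e,u},U_{e,v}\subseteq[M]$ of sizes $\kappa_u\ell_u$ and $\kappa_v\ell_v$, and a set $T_{e,u}$ with
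\begin{align}
U_{e,u}\subseteq T_{e,u}\subseteq[M]\setminus U_{e,v},\qquad |T_{e,u}|=m\ell_u.
\end{align}
Split $T_{e,u}$ into $m$ numbered blocks of $\ell_u$ entries, so that the first $\kappa_u$ blocks form $U_{e,u}$. Call these blocks \emph{known}. Do the same for $v$. In the setup, $v$ draws and returns the entries in $U_{e,u}$, and $u$ does so for $U_{e,v}$.

In each round, the user selects for each server $u$ a block number that it has not yet used for $u$. The server draws that block on each of its edges and returns the sum of these $d_u$ vectors of length $\ell_u$. The user selects a known block if $k_t\in E_u$, or if only known blocks remain. Otherwise, it selects a block that is not known. Since $T_{e,u}$ avoids $U_{e,v}$, condition 2) holds.

A known block is always available when $k_t\in E_u$. This is clear if only known blocks remain. Otherwise, known blocks have been spent only on earlier requests in $E_u$, and there are at most $\kappa_u-1$ of those.

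If $k_t=\{u,v\}$, the draws of $u$ on $k_t$ carry the first $\ell_u$ symbols of $W_{k_t}$, and those of $v$ carry the last $\ell_v$. The user knows every entry in these two answers, and $\ell_u+\ell_v\geq L$, so it decodes $W_{k_t}$. Finally,
\begin{align}
D\leq\sum_n(m+d_n\kappa_n)x_n\leq(m+\Delta^2)\tau_r.
\end{align}

\subsection{Scheme for Theorem \ref{thm:dense}}
To shorten the setup, the user now stores sums of entries. It spends each stored sum once and replenishes its supply as it goes, in the spirit of the hints of \cite{cgk}. Put
\begin{align*}
P=2^K,\quad L=\lceil(1-\tfrac2m)P\rceil,\quad M=(\tfrac m2+g+2)P.
\end{align*}
For $S\subseteq E$, an \emph{$S$-sum} of server $n$ is a signed sum of one draw on each edge of $S\cap E_n$. For every $S$, each server returns $g$ such sums in the setup and one more in each round. An entry is \emph{new} if it has not yet been assigned to any draw. Every setup draw uses its own new entry, and the user stores the $g$ setup $S$-sums of server $n$ in a pile $(n,S)$.

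Consider round $t$, with $k_t=\{u,v\}$. Arrange the subsets of $E$ in $P/2$ pairs $(S,S^-)$, where $k_t\in S$ and $S^-=S\setminus\{k_t\}$. For every pair, the current $S^-$-sums of $u$ and $v$ use new entries and are added to the piles $(u,S^-)$ and $(v,S^-)$.

Call the pair \emph{good} if the piles $(u,S)$ and $(v,S)$ are both nonempty, and \emph{bad} otherwise. For a bad pair, each remaining draw uses its own new entry, and the resulting sums are discarded. For a good pair, remove one sum from each of the two piles, and form two groups:
\begin{itemize}
\item the removed sum of $u$, and the current $S$-sums of all other servers;
\item the removed sum of $v$, the current $S$-sum of $u$, and the current $S^-$-sums of all servers other than $u,v$.
\end{itemize}
Each group contains exactly two draws on every edge of $S$, one from each endpoint, and no other draws. If one of the two belongs to the removed sum, the other endpoint draws the same entry. Otherwise, both endpoints draw a common new entry. In each group, the one current draw on $k_t$ carries a symbol of $W_{k_t}$ of the user's choice. The group then adds up to that symbol, up to sign.

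While a sum is in a pile, its entries have been drawn only by the server that returned it. Each of them is drawn once by the other endpoint when the sum is removed, and never again. Thus, condition 2) holds.

\paragraph*{Reliability}
Let $\xi_i=1$ if $k_i\in S$, and $\xi_i=-1$ otherwise. In an earlier round $i$ with $k_i\in E_u$, the pile $(u,S)$ gains a sum if $\xi_i=-1$, and loses at most one if $\xi_i=1$. Other rounds do not change it. At the start of round $t$, its size is therefore at least
\begin{align}
g-\sum_{i<t:\,k_i\in E_u}\xi_i.
\end{align}
Choose $S$ uniformly among the sets containing $k_t$. The requests are distinct, so the $\xi_i$ with $i<t$ are independent uniform signs. By Hoeffding's inequality \cite{hoeffding}, a sum of at most $m$ such signs is at least $g$ with probability at most $\exp(-g^2/(2m))\leq1/m$. The same applies to $v$, so at most $P/m$ pairs are bad. The number of groups is an integer that is at least $P-2P/m$, and hence at least $L$. This is enough to carry all of $W_{k_t}$.

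\paragraph*{Rate and randomness}
The setup uses $gP$ entries of each edge. In round $t$, an edge $e\neq k_t$ belongs to $S$ in $P/4$ pairs. Such a pair uses four new entries of $e$ if it is bad, and two if it is good. To see the latter, note that an edge away from $u$ and $v$ takes one new entry in each group. An edge at $u$ or $v$ takes one in only one group, and one in a stored $S^-$-sum. The edge $k_t$ takes two new entries per bad pair and none per good pair. Thus, a round uses at most $P/2+2P/m$ new entries of any edge, and $M$ entries suffice. The user downloads $(m+g)NP$ symbols. Dividing this number and $M$ by $L$ proves the theorem.

\section{Converse Proofs of Theorems \ref{thm:key}, \ref{thm:tradeoff} and \ref{thm:short}}
Fix any scheme. For $F\subseteq E$, define
\begin{align}
f_{n,t}(F)=H(A_{n,t}|A_n^{t-1},X_{\ov F},\cq)\leq H(A_{n,t}).
\end{align}
This measures what server $n$ reveals about $X_F$ in round $t$, beyond its own earlier answers. The first lemma is a sequential form of \cite[Lemmas 1 and 2]{source}, combined with database privacy.

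\begin{lemma}\label{lem:local}
The value $f_{n,t}(F)$ does not depend on $\bk$. Moreover, if $F\cap E_n=\{e\}$, then for every $\bk$,
\begin{align}
I(W_e;A_n^m|X_{\ov F},\cq)=0. \label{eq:alone}
\end{align}
\end{lemma}
\begin{Proof}
The variable $X_{F\cap E_n}$ is independent of $(X_{\ov F},\cq)$, and $A_n^m$ is a function of $(X_{E_n},Q_n^m)$. Hence, the conditional law of $(X_{F\cap E_n},A_n^m)$ given $(X_{\ov F},\cq)$ depends only on $(X_{E_n\setminus F},Q_n^m)$. We may condition on this last pair in both quantities, and they are then independent of $\bk$ by \eqref{eq:up}. Since $m\leq K-1$, some $\bk$ avoids $e$. For that $\bk$, \eqref{eq:alone} follows from \eqref{eq:dp} with $J=\{e\}$.
\end{Proof}

The next lemma shows that the first rounds are expensive for every server.

\begin{lemma}\label{lem:first}
If $F\subseteq E_n$ and $|F|=j\leq m$, then $\sum_{t=1}^jf_{n,t}(F)\geq jL$.
\end{lemma}
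\begin{Proof}
By Lemma~\ref{lem:local}, we may assume $F=\{k_1,\ldots,k_j\}$. Write $k_i=\{n,v_i\}$. The $v_i$ are distinct because $G$ is simple. Condition on $(X_{\ov F},\cq)$. The pair $(W_{k_i},A_{v_i}^j)$ is then a function of $X_{k_i}$, so these $j$ pairs are independent. By \eqref{eq:alone}, the two members of each pair are also independent. Thus,
\begin{align}
H(W_F|A_{v_1}^j,\ldots,A_{v_j}^j,X_{\ov F},\cq)=jL.
\end{align}
The conditioning here determines the first $j$ answers of every server except $n$. By \eqref{eq:rel}, adding $A_n^j$ determines $W_F$. Therefore, $H(A_n^j|X_{\ov F},\cq)\geq jL$, which is the claim by the chain rule.
\end{Proof}

We also need the fact that a message is hidden until it is requested. Suppose $k_t=e$. Since $m\leq K-1$, the prefix $k_1,\ldots,k_{t-1}$ extends to a request sequence that avoids $e$, and this sequence produces the same $A^{t-1}$. By \eqref{eq:dp},
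\begin{align}
H(W_e|A^{t-1},X_{\ov e},\cq)=L\quad\text{if }k_t=e. \label{eq:hidden}
\end{align}
The next lemma shows that each round uses up key on every edge, whether or not that edge is requested.

\begin{lemma}\label{lem:edge}
For every edge $e=\{u,v\}$,
\begin{align}
f_{u,t}(e)+f_{v,t}(e)&\geq L\quad\text{for all }t\in[m], \label{eq:round}\\
\textstyle\sum_{t=1}^mf_{u,t}(e)&\leq\rho L. \label{eq:budget}
\end{align}
\end{lemma}
\begin{Proof}
For \eqref{eq:round}, we may assume $k_t=e$ by Lemma~\ref{lem:local}. The answers of all servers other than $u,v$ are functions of $(X_{\ov e},\cq)$. By \eqref{eq:rel} and \eqref{eq:hidden},
\begin{align*}
L\leq H(A_{u,t},A_{v,t}|A^{t-1},X_{\ov e},\cq)\leq f_{u,t}(e)+f_{v,t}(e).
\end{align*}
The sum in \eqref{eq:budget} is $H(A_u^m|X_{\ov e},\cq)$. By \eqref{eq:alone}, it equals $H(A_u^m|W_e,X_{\ov e},\cq)$. Under this conditioning, $A_u^m$ is a function of $R_e$, so the sum is at most $H(R_e)=\rho L$.
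\end{Proof}

\subsection{Converse of Theorems \ref{thm:key} and \ref{thm:tradeoff}}
Fix $e=\{u,v\}$, and put $y_n=\frac1L\sum_tf_{n,t}(e)$ for $n\in\{u,v\}$. By Lemma~\ref{lem:first} with $j=1$, round $1$ contributes at least $1$ to each of $y_u$ and $y_v$. By \eqref{eq:round}, every later round contributes at least $1$ to their sum. Together with \eqref{eq:budget}, this gives
\begin{align}
y_u+y_v\geq m+1,\qquad y_n\leq\min\{\rho,D_n\}. \label{eq:main}
\end{align}
Hence, $\rho\geq\frac{m+1}2$, which completes the proof of Theorem~\ref{thm:key}.

Now let $r=\min\{1,\frac\rho{m+1}\}$, which is at least $\frac12$, and let $x_n=\min\{r,\frac{D_n}{m+1}\}$. By \eqref{eq:main}, each endpoint $n$ of $e$ has $x_n\geq\min\{1,\frac{y_n}{m+1}\}$, so $x_u+x_v\geq1$. This holds for every edge, so $x$ is feasible in \eqref{eq:lp}. Therefore, $D\geq(m+1)\sum_nx_n\geq(m+1)\tau_r$, which completes the proof of Theorem~\ref{thm:tradeoff}.

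\subsection{Proof of Theorem \ref{thm:short}}
\textbf{Part (i):} By Lemma~\ref{lem:first}, the first $j$ rounds contribute at least $\min\{d_n,j\}$ to $D_n$. In each later round $t$, the vector $(H(A_{n,t})/L)_n$ is a fractional vertex cover by \eqref{eq:round}, so that round contributes at least $\tau$ to $D$. This proves the bound. If $m\leq\delta$, then $j=m$ gives $D\geq mN$, which Example~\ref{ex:basic} attains.

\textbf{Part (ii):} Take a path on $p=m+2$ vertices, called centers, and attach $2s$ leaves to each center. This tree has $\Delta=2s+2$. It has $\tau=p$, since the centers cover all edges and there are $p$ disjoint edges.

Fix a center $c$. Let $\Lambda$ be the set of its $2s$ pendant edges, and let $\beta$ be the average of $D_n$ over its leaves. It suffices to prove
\begin{align}
D_c+2s\beta\geq s\sqrt m, \label{eq:star}
\end{align}
and then sum over the centers. We compare a server with its neighbors, as in \cite[Theorem 6]{sadeh} and \cite[Lemma 4]{source}. Here, the answers of a leaf may help in many rounds, so we must bound their total contribution.

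Let $\mathcal{T}$ consist of the $s$ rounds with the smallest $H(A_{c,t})$. For a uniformly random $j$-subset $F$ of $\Lambda$, define
\begin{align}
\phi(j)=\frac1L\sum_{t\in\mathcal{T}}\mathbb{E}_F\big[f_{c,t}(F)\big]\leq\frac smD_c. \label{eq:phi}
\end{align}
Note that $\phi(0)=0$. We claim that
\begin{align}
\phi(j+1)-\phi(j)\geq s-(j+1)\beta,\qquad 0\leq j\leq s. \label{eq:step}
\end{align}

Fix a $j$-subset $F$ of $\Lambda$. Request distinct edges of $\Lambda\setminus F$ in the rounds of $\mathcal{T}$, and distinct edges of the central path in the other rounds. Let $B_{e,t}$ be the answer in round $t$ of the leaf on edge $e$, let $B_e^t=(B_{e,1},\ldots,B_{e,t})$, and let $B_F=(B_e^m)_{e\in F}$. For $t\in\mathcal{T}$, put $e=k_t$ and
\begin{align*}
C&=(A_c^{t-1},X_{\ov{F\cup\{e\}}},\cq),\\
\epsilon_t&=I(A_{c,t};B_F|A_c^{t-1},X_{\ov F},\cq).
\end{align*}
Then,
\begin{align}
f_{c,t}(F\cup\{e\})&-f_{c,t}(F)+\epsilon_t\notag\\
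&=I(A_{c,t};X_e,B_F|C) \label{eq:c1}\\
&\geq I(A_{c,t};W_e|B_e^t,B_F,C) \label{eq:c2}\\
&=H(W_e|B_e^t,B_F,C) \label{eq:c3}\\
&\geq L-H(B_{e,t}). \label{eq:c4}
\end{align}
Here, \eqref{eq:c1} is the chain rule, and \eqref{eq:c2} holds because $(W_e,B_e^t)$ is a function of $(X_e,\cq)$. Next, \eqref{eq:c3} follows from \eqref{eq:rel}, since $(A_{c,t},B_e^t,B_F,C)$ determines $A^t$. Finally, \eqref{eq:c4} follows from \eqref{eq:hidden}, since $(B_e^{t-1},B_F,C)$ is a function of $(A^{t-1},X_{\ov e},\cq)$.

The chain rule over all rounds gives
\begin{align}
\sum_{t\in\mathcal{T}}\epsilon_t\leq I(A_c^m;B_F|X_{\ov F},\cq)\leq\sum_{e'\in F}\sum_{t=1}^mH(B_{e',t}). \label{eq:once}
\end{align}
Now sum \eqref{eq:c4} over $t\in\mathcal{T}$, and average over a uniform $F$ and a uniform choice of the distinct requests $(k_t)_{t\in\mathcal{T}}$ in $\Lambda\setminus F$. The quantities $f_{c,t}(\cdot)$ and $H(B_{e,t})$ do not depend on $\bk$. Each $F\cup\{k_t\}$ is a uniform $(j+1)$-subset of $\Lambda$, and each $k_t$ is uniform on $\Lambda$. Hence, $\sum_{t\in\mathcal{T}}H(B_{k_t,t})$ has mean at most $\beta L$, and the right side of \eqref{eq:once} has mean $j\beta L$. This proves \eqref{eq:step}.

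If $\beta>s/2$, then $2s\beta>s^2\geq s\sqrt m$, and \eqref{eq:star} holds. Otherwise, let $j_0=\lfloor s/\beta\rfloor$. Lemma~\ref{lem:first} gives $\beta\geq1$, so $\frac{s}{2\beta}\leq j_0\leq s$. Also, $(j_0+1)\beta\leq\frac{3s}2$. Summing \eqref{eq:step} over $j<j_0$ and using \eqref{eq:phi}, we obtain
\begin{align}
\frac smD_c\geq j_0\Big(s-\frac{(j_0+1)\beta}{2}\Big)\geq\frac{s^2}{8\beta}.
\end{align}
By the inequality of arithmetic and geometric means,
\begin{align}
D_c+2s\beta\geq\frac{ms}{8\beta}+2s\beta\geq s\sqrt m.
\end{align}
This is \eqref{eq:star}, and the theorem follows.

\end{document}
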